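# Searching Planar Mazes with Sublogarithmic Memory: A Superpolynomial Lower Bound on Trap Size

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $n$ we construct a deterministic finite automaton, with a compass but no pebbles, that searches every 2-dimensional maze of at most $n$ cells and halts. Its memory is $O((\log n)^{5/6}(\log\log n)^{2/3})$ bits. The best earlier bound known to us is the $O(\log n)$ of Blum and Kozen.

It follows that for every large $s$ there is an $s$-state automaton whose smallest 2-dimensional trap has
$$2^{\Omega((\log s)^{6/5}/(\log\log s)^{4/5})}$$
cells. Thus no general construction of planar traps can have size polynomial in the number of states.

## Introduction

Sakoda [16, §2], reporting joint work with Blum, shows that an automaton with four pebbles can search any finite 2-dimensional maze. He also builds a 3-dimensional maze that a given $s$-state automaton cannot search. Its corridors are stretched by $\operatorname{lcm}\{2,\dots,s\}$, so its size is exponential in $s$. He lists as open the question whether one automaton without pebbles can search every finite 2-dimensional maze.

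One would like to improve such a trap by making it flat and by making it small. Budach [3] proved that every automaton has a flat trap. Further constructions are due to Müller [15] and to Antelmann, Budach and Rollik [1]. Without a compass, traps can be both flat and small: Fraigniaud, Ilcinkas, Peer, Pelc and Peleg [11] defeat any $s$-state automaton with a planar graph on $O(s)$ vertices. We prove that with a compass, flat traps of polynomial size do not always exist.

To bound traps from below, one must exhibit a small automaton that searches all mazes up to a large size. Blum and Kozen [2] search the mazes of at most $n$ cells with $O(\log n)$ bits, which shows that traps may need $s^{\Omega(1)}$ cells. Disser, Hackfeld and Klimm [8] search arbitrary graphs with less memory, but they use $\Theta(\log\log n)$ pebbles. We know of no earlier deterministic search with $o(\log n)$ bits and no pebbles or marks. Our automaton has too few states to hold a coordinate, or even the length of a corridor.

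The proof draws on several earlier ideas. Blum and Kozen reduced searching to the recognition of an extreme point on a boundary cycle. Finding the minimum of a cycle by repeatedly keeping local minima goes back to Hirschberg and Sinclair [14] and to Fich, Munro and Poblete [10]. Dudek, Gawrychowski and Pokorski [9] use local minima of large radius, as we do. The use of a register that already holds other data comes from the catalytic computation of Buhrman, Cleve, Koucký, Loff and Speelman [4]. Our Masking Lemma adapts the interpolation method of Cook and Mertz [6], in the form given by Goldreich [12], and handles moduli much as in [4, 7].

What we add is a way to *move* from one local minimum to the next using borrowed registers. The position of the automaton stands in for the long loop indices. All levels of the recursion can then share one small set of registers, which is included in our memory bound.

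## 1. Definition of the Model

**Definition.** A *maze* is a finite connected graph whose vertices, or *cells*, are points of $\mathbb Z^2$ and whose arcs join points at distance 1.

This includes the islands of [16], in which all adjacent land cells are joined.

**Definition.** An *automaton* has a finite set of states, one of them initial. At each step it sees which of the directions N, E, S, W carry an arc at its cell. From this and its state, it deterministically either halts or chooses one of these arcs and a new state. It cannot mark the maze and is not told its coordinates.

The automaton *searches* a maze if, from every starting cell, it visits every cell. Otherwise the maze is a *trap* for it.

Logarithms are to base 2.

## 2. Summary of Results

**Theorem 1.** For every $n\ge4$ there is an automaton with
$$2^{O((\log n)^{5/6}(\log\log n)^{2/3})}$$
states that searches every maze of at most $n$ cells, and halts on each of them within $n^{1+o(1)}$ steps.

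By Budach's theorem, the automaton has to depend on $n$.

**Theorem 2.** There is a constant $c>0$ such that, for every sufficiently large $s$, some automaton with $s$ states has no trap with fewer than
$$2^{c(\log s)^{6/5}/(\log\log s)^{4/5}}$$
cells.

Both theorems come from a statement about circular tapes.

**Theorem 3.** For every $B\ge2$ there is a deterministic machine with $O(B^{5/6}(\log B)^{2/3})$ bits of memory that solves the following problem. The cells of a circular tape have distinct integer keys, any two differing by less than $2^B$. The machine has one head, which moves in both directions and cannot write. At each move it is told only the change in the key. It must decide whether its starting cell has the least key, and halt on that cell.

Here memory means the information retained from one move to the next. Section 3 derives Theorems 1 and 2 from Theorem 3. Section 4 proves Theorem 3.

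## 3. From Mazes to Circular Tapes

Fix a maze with at least one arc. A *dart* is an arc with an orientation, and it belongs to the face on its left. The darts of a face form one cycle. The successor of a dart is found by trying, in order, a left turn, no turn, a right turn and a reversal.

Order the darts by the ordinate of their midpoints, then by the abscissa, then by direction in the order W, E, N, S. The least dart of a face is its *leader*. A horizontal arc is a *gate* if its eastward dart is a leader. The following lemma is a form of the reduction in [2].

**Gate Lemma.** The leader of a face points east if and only if the face is bounded. The arcs that are not gates form a spanning tree.

*Proof.* Let $f$ be a bounded face, and consider its lowest unit squares. Their bottom sides are arcs, since otherwise $f$ would contain a lower square. The eastward darts on these sides belong to $f$, and every other dart of $f$ has a higher midpoint. So one of them is the leader. The face on the other side of this gate is unbounded or contains a square lower than all squares of $f$.

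For the unbounded face, let $y_0$ be the least ordinate of a cell. If there are horizontal arcs at height $y_0$, the westward dart of the leftmost one is the leader. Otherwise all squares between heights $y_0$ and $y_0+1$ lie in the unbounded face, and the leader is vertical.

Each bounded face thus has one gate of its own, and by crossing these gates we get from any face to the unbounded one. The gates therefore form a spanning tree of the dual graph. By planar duality, the other arcs form a spanning tree of the maze. Q.E.D.

*Proof of Theorem 1.* On a maze with one cell the automaton halts at once. Otherwise, give a dart with midpoint $(x,y)$ the key
$$32ny+8x+e,$$
where $e=0,1,2,3$ for W, E, N, S. These keys are distinct integers, ordered as the darts are, and any two differ by less than $64n^2$.

The automaton represents a dart by standing at its tail and remembering its direction. It can move to the next or previous dart of the face, and the change in key depends only on the directions of the two darts. By Theorem 3 with $B=\lceil\log(64n^2)\rceil$, it can test whether a dart is a leader and end on that dart.

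With $O(1)$ further bits it can therefore find which arcs at its cell are gates. It can also recognize the *root*, by which we mean the tail of the only leader that does not point east.

The automaton walks around the spanning tree by the left-hand rule, and halts when this walk arrives at the root for the fifth time. One circuit of the tree arrives there at least once and at most four times, so every cell has then been visited. A halting run never repeats a pair (cell, state), so it has $n^{1+o(1)}$ steps. Q.E.D.

*Proof of Theorem 2.* Put $\sigma=\log s$, and apply Theorem 1 with
$$n=\left\lfloor 2^{c\sigma^{6/5}/(\log\sigma)^{4/5}}\right\rfloor,\qquad c\le1.$$
The logarithm of the number of states is $O(c^{5/6}\sigma)$. This is at most $\sigma$ when $c$ is small enough, and unused states can be added to make the number exactly $s$. Q.E.D.

## 4. Finding the Least Key

### 4.1 Overview

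We thin the tape in stages. At each stage a point survives if its key is smaller than those of its $K-1$ nearest neighbors on either side, among the survivors of the preceding stage. There are at most about $B/\log K$ stages.

A step between survivors of one stage calls on steps between survivors of the preceding stage, so the memories of the stages add up. If every stage kept a counter up to $K$, the total would be of order $B$. We must therefore make a stage cost much less than $\log K$ bits.

A stage uses a counter modulo $K$ whose initial value is arbitrary. The counter divides the points into blocks, with an alignment we do not control. The main task is to move to the least point of a block without storing a position in the block. We do this first for keys that fit in a register, and then for long keys, a group of digits at a time. Finally we test whether the least point of a block survives, and restore the counter.

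### 4.2 Preliminary Notation

Unroll the tape, so that its cells are the integers and the key $k(x)$ has some period $N\le2^B$. Put
$$\lambda=\lceil\log B\rceil,\qquad \kappa=\lceil B^{2/3}\lambda^{1/3}\rceil,\qquad K=2^\kappa,\qquad \gamma=\lceil\sqrt{\kappa\lambda}\,\rceil,$$
$$D=\lceil B^{5/6}\lambda^{-1/3}\rceil,\qquad t=\lceil B/D\rceil,\qquad d=D+2\kappa+5.$$
We may assume that $B$ is large, so that $\lambda\le\gamma\le\kappa\le D$ and $d\le B$.

Let $P$ consist of the $B+1$ smallest primes greater than $B+1$. Each has $O(\lambda)$ bits, and their product exceeds $2^{B+1}$. Let $Q$ be twice the largest of them.

The memory consists of a stack and one copy of each of the following *registers*.

| Register | Contents | Use |
|---|---|---|
| $C,\ C'$ | residues modulo $K$ | position in a block |
| $L_1,\dots,L_t$ | residues modulo $4K$ | low digits of rounded keys |
| $X$ | a residue modulo $2^{D+3}$ | high digits of a rounded key |
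| $Y$ | $2d$ entries from $\{0,\dots,Q-1\}$ | a masked word |

Programs are made of procedures, which may use the variables of their callers. The *cost* of a procedure is the largest number of bits that it and the procedures it calls keep on the stack at one time. The registers are charged separately, once, at the end.

A return address, a prime of $P$, or a bit position takes $O(\lambda)$ bits. Computation between two moves of the head is free, since it is part of the transition table. All constants in $O(\cdot)$ are absolute.

**Definition.** A procedure *borrows* a register if it meets its specification for every initial content of the register, and ends with that content restored.

**Definition.** A *track* consists of a nonempty set $A\subseteq\mathbb Z$, a procedure called its *walker*, and a division of the registers into *carried* and *free* ones. Each $x\in A$ is assigned contents $r(x)$ for the carried registers.

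The walker is called with a direction, when the head is at some $x\in A$ and the carried registers hold $r(x)$. It moves the head to the next point $x'$ of $A$ in that direction, and leaves $r(x')$ in the carried registers. If there is no such point, it says so and ends at $x$ with $r(x)$. It borrows all free registers. The *cost* of the track is the cost of its walker.

A procedure *on* a track moves the head and changes the carried registers only by calling the walker. It is *clean* if it borrows all free registers. Our procedures use the walker as a black box and have no other knowledge of $A$ or $r$.

**Definition.** A *block track* is a track that carries $C$, and along which the value of $C$ in $\{0,\dots,K-1\}$ strictly increases. For $0\le\ell\le\kappa$, an *$\ell$-piece* is a maximal set of its points on which $\lfloor C/2^\ell\rfloor$ is constant.

Thus a block track has at most $K$ points. Its 0-pieces are single points, and its only $\kappa$-piece is the whole track. Bits are numbered from 0, starting with the least significant.

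We can confine the walker to the $\ell$-piece containing the head at an extra cost of $O(\lambda)$. After a step, go back and forth between its two ends, comparing the two values of $C$ one bit at a time. Undo the step if a bit in position $\ell$ or higher differs. So each piece is itself a block track.

### 4.3 Measuring and Masking

We use one published result on arithmetic, due to Chiu, Davida and Litow [5] and strengthened by Hesse, Allender and Barrington [13]:

> Given distinct primes written in unary, and the residues modulo them of a nonnegative integer less than their product, the binary expansion of that integer can be computed in deterministic logarithmic space.

**Measuring Lemma.** Let $g$ be an integer with $|g|<2^B$. Suppose a procedure of cost $w$ returns $g\bmod p$ for any requested $p\in P$, and leaves the head and the registers as it found them. Then at cost $w+O(\lambda)$ we can decide whether $g$ is negative, zero or positive. At the same cost we can find the parity of $\lfloor g/2^e\rfloor$ for any requested integer $e$ with $|e|\le3B$.

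*Proof.* Apply the quoted result to $g+2^B$. The answers are computable in logarithmic space from an input of length $B^{O(1)}$. Simulate this computation on the stack, calling the given procedure whenever a residue is read. Q.E.D.

The residues will come from *odometers*. An odometer is a stack variable modulo $p$ to which the change in key is added at every move of the head, including moves made by called procedures. It costs $O(\lambda)$ bits. Hence the lemma applies to $k(x')-k(x)$ whenever we can go from $x$ to $x'$ and back with the registers restored.

The next lemma lets us use a long word, visible at one point, in a sum taken over other points. The word is never put on the stack.

Say that a procedure *announces* a function when it reaches a designated instruction at which its stack variables and the carried registers specify that function. We require that $Y$ then hold what it held when the procedure was called.

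**Masking Lemma.** Consider a track on which $Y$ is free, a set $R$ of its points, and a point $a\in R$. Let $v\in\{0,1\}^d$ be a word that can be read from the carried registers at $a$, and let $p\in P$. Suppose we have two clean procedures on the track, each of cost at most $w$:

(i) FETCH moves the head from any point of $R$ to $a$.

(ii) SWEEP starts at $a$, ends in $R$, and announces functions $F_1,\dots,F_m:\{0,1\}^d\to\mathbb Z_p$. This list does not depend on the free registers.

Then a clean procedure of cost $w+O(\lambda)$, started anywhere in $R$, ends at $a$ and returns $\sum_jF_j(v)$.

*Proof.* Call an entry of $Y$ *usable* if it is less than $p\lfloor Q/p\rfloor$. This bound exceeds $Q/2$. If fewer than $d$ entries are usable, replace every entry $y$ by $Q-1-y$, and remember to undo this at the end. Now at least $d$ entries are usable.

The remainders modulo $p$ of the first $d$ usable entries form a vector $\tau\in\mathbb Z_p^d$. We change this vector while keeping the quotients fixed, so the set of usable entries does not change.

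Let $\widetilde F_j$ be the multilinear polynomial over $\mathbb Z_p$ that agrees with $F_j$ on $\{0,1\}^d$. Then
$$G(\omega)=\sum_j\widetilde F_j(v+\omega\tau)$$
is a polynomial in $\omega$ of degree at most $d$, and the required sum is $G(0)$. Since $p>d+1$, interpolation gives coefficients $\mu_\omega$, depending only on $p$ and $d$, such that
$$G(0)=\sum_{\omega=1}^{d+1}\mu_\omega G(\omega).$$

*Algorithm.* Keep a sum modulo $p$, initially zero. For $\omega=1,\dots,d+1$:

1. Call FETCH, read $v$, and replace $\tau$ by $v+\omega\tau$ in $Y$.
2. Call SWEEP. When it announces $F_j$, evaluate $\mu_\omega\widetilde F_j$ at the vector in $Y$ and add the result to the sum.
3. Call FETCH and read $v$ again. Subtract $v$ from the vector in $Y$ and divide by $\omega$.

Both procedures borrow $Y$, so step 3 restores $\tau$. During the calls we keep only $p$, $\omega$, the sum and $O(\lambda)$ control bits. Q.E.D.

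### 4.4 The Least Point of a Block

**Short Key Lemma.** Consider a block track of cost $w$ on which $Y$ is free. Suppose a word $u(x)\in\{0,1\}^d$ can be read from the carried registers at each point $x$. Let $\prec$ be a given relation on words such that $u(x)\prec u(y)$ is a strict linear order on the points. Then a clean procedure of cost $w+O(\gamma)$, given $\ell$, moves the head to the least point of the $\ell$-piece containing it.

*Proof.* We define this procedure, LEAST$(\ell)$, by recursion. LEAST$(0)$ does nothing. For $\ell>0$, let $J$ be the $\ell$-piece containing the head, and put $\ell'=\max(0,\ell-\gamma)$.

Suppose the head is in an $\ell'$-piece $R\subseteq J$, whose least point is $a$. We apply the Masking Lemma with $v=u(a)$ and with LEAST$(\ell')$ as FETCH. The procedure SWEEP is as follows.

1. Store the at most $\gamma$ bits of $C$ that identify $R$ within $J$.
2. Walk through $J$ from its first point to its last. At each $x$, announce the function whose value at a word $v'$ is 1 if $u(x)\prec v'$ and 0 otherwise.
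3. Walk back until the head is in $R$.

The resulting sum is the number of points of $J$ smaller than $a$, modulo $p$. This number is less than $K\le2^B$. So $a$ is the least point of $J$ exactly when the sum vanishes for every $p\in P$.

LEAST$(\ell)$ goes to the first point of $J$ and performs this test. If the test succeeds, it returns, with the head at $a$. Otherwise it walks into the next $\ell'$-piece and repeats. The test succeeds for some $\ell'$-piece of $J$.

This loop keeps no index. The name of $R$ is on the stack during SWEEP, but it is absent during the recursive calls. The cost $f(\ell)$ therefore satisfies
$$f(\ell)\le\max\{f(\ell'),\ w+O(\gamma)\}+O(\lambda).$$
The recursion has depth at most $\lceil\kappa/\gamma\rceil$, so
$$f(\ell)\le w+O(\gamma+\lambda\kappa/\gamma)=w+O(\gamma).$$
Q.E.D.

The actual keys do not fit in the registers. We will keep the points whose rounded keys tie for the minimum, and turn these points into a new track. Because they tie, a step on the new track leaves $X$ unchanged. So $X$ can be used again for the next group of digits.

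**Long Key Lemma.** Let $0\le i\le t$. Consider a block track $A$ of cost $w$ on which $X,Y,L_1,\dots,L_i$ are free. Suppose its keys are distinct and any two differ by less than $2^{iD}$. Then a clean procedure of cost $w+O((i+1)\gamma)$ moves the head from any point of $A$ to the point with the least key.

*Proof.* We use induction on $i$. For $i=0$ there is only one point. Let $i>0$, let $x_0$ be the first point of $A$, and let $x^*$ be the point with the least key. Begin by walking to $x_0$.

*Step 1: rounding.* Put $U=2^{(i-1)D}/(8K)$. The *rounded gap* between consecutive points $x<x'$ of $A$ is $\lfloor(k(x')-k(x))/U\rfloor$. Let $h(x)$ be the sum of the rounded gaps from $x_0$ to $x$. There are fewer than $K$ gaps, so
$$\frac{k(x)-k(x_0)}U-K<h(x)\le\frac{k(x)-k(x_0)}U. \tag{1}$$
In particular, any two values of $h$ differ by less than $9K2^D$.

Regard $Z=4KX+L_i$ as one register modulo $32K2^D$. Form a new walker that takes a step on $A$ and then adds the rounded gap to $Z$, or subtracts it if the step was backward. It does this one binary digit at a time, obtaining each digit from the Measuring Lemma by going back and forth across the gap. The partial updates do no harm, since the walker of $A$ borrows $X$ and $L_i$.

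This gives a block track $A^+$ of cost $w+O(\lambda)$ that also carries $X$ and $L_i$. If $Z$ holds $z$ at $x_0$, then it holds $z+h(x)$ at $x$. So $X$ holds, modulo $2^{D+3}$, the integer
$$\varphi(x)=\left\lfloor\frac{z+h(x)}{4K}\right\rfloor .$$

Differences of $h$ are less than half the modulus of $Z$, and differences of $\varphi$ are less than half the modulus of $X$. Hence the $d$-bit words $(Z,C)$ at two points determine how their values of $h$ compare, and how their values of $\varphi$ compare. Ties can be broken by $C$ in either direction. By the Short Key Lemma, we can go to the first or the last minimizer of $h$ or of $\varphi$ in the current $\ell$-piece, at cost $w+O(\gamma)$.

*Step 2: narrowing the keys.* Go to a point $a$ that minimizes $h$ on $A$. If $L_i\ge2K$ there, add $2K$ to $Z$, remember having done so, and change $z$ and $\varphi$ accordingly. Now $L_i<2K$ at $a$. Let
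$$A'=\{x\in A:\varphi(x)=\varphi(a)\},$$
which is the set of minimizers of $\varphi$.

By (1) we have $h(a)\le h(x^*)<h(a)+K$, so $x^*\in A'$. For $x,y\in A'$ we have $|h(x)-h(y)|<4K$, and (1) gives
$$|k(x)-k(y)|<5KU<2^{(i-1)D}. \tag{2}$$

*Step 3: a walker for $A'$.* The new track carries $L_i$ and the registers carried by $A$. All other registers, including $X$, are to be free.

Suppose the head is at $x\in A'$, with $L_i\equiv z+h(x)\pmod{4K}$ and with $X$ arbitrary. Changing $X$ amounts to changing $z$ by a multiple of $4K$. This adds a constant to $\varphi$ and leaves its minimizers in every piece unchanged.

*Algorithm for a forward step.* Working on $A^+$, do the following for $\ell=1,\dots,\kappa$.

1. Note bit $\ell-1$ of $C$, and go to the last minimizer of $\varphi$ in the current $\ell$-piece.
2. If that bit has changed, go to the first minimizer of $\varphi$ in the $(\ell-1)$-piece now containing the head, and return.

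If the loop ends, report that there is no next point.

We claim that at the start of round $\ell$ the head is at $x$, and $x$ is the last point of $A'$ in its $(\ell-1)$-piece. This holds for $\ell=1$. Instruction 1 takes the head to the last point of $A'$ in the $\ell$-piece. If the bit is unchanged, that point lies in the $(\ell-1)$-piece of $x$, so it is $x$, and the claim persists. Otherwise it lies in the later half of the $\ell$-piece, and the first minimizer in that half is the successor of $x$ in $A'$.

Backward steps are symmetric. Since $\varphi$ is constant on $A'$, the walker restores $X$. Thus $A'$ is a block track of cost $w+O(\gamma)$ on which $X,Y,L_1,\dots,L_{i-1}$ are free.

*Step 4: recursion and restoration.* By (2), the induction hypothesis applies to $A'$ and takes the head to $x^*$. Then subtract $2K$ from $Z$ if it was added in Step 2.

We now have a procedure on $A$ that, for every initial $Z$, goes from $x_0$ to $x^*$ and adds $h(x^*)$ to $Z$. It borrows the other free registers. Run it once. Then walk back to $x_0$ along $A$, subtracting each rounded gap from $Z$ twice. Then run it again. The head ends at $x^*$, and the total change in $Z$ is
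$$h(x^*)-2h(x^*)+h(x^*)=0.$$
So the whole procedure is clean.

Passing from $A$ to $A'$ adds $O(\gamma)$ to the cost of the track, and only $O(\lambda)$ further bits are held during the recursive call. Summing over the $i$ levels of the induction gives the stated cost. Q.E.D.

### 4.5 Thinning the Tape

Call a set *periodic* if it is invariant under translation by $N$.

**Thinning Lemma.** Let $M$ be a periodic set with at least $K$ points per period. Suppose it has a track of cost $w$ on which all registers are free. Let $M'$ consist of those $y\in M$ whose key is smaller than the keys of the $K-1$ preceding and the $K-1$ following points of $M$. Then:

(i) $M'$ is periodic, contains the points of $M$ with the least key, and has at most $1/K$ times as many points per period as $M$.

(ii) $M'$ has a track of cost $w+O(t\gamma)$ on which all registers are free.

*Proof.* Any $K$ consecutive points of $M$ have distinct keys, so the points with the least key belong to $M'$. Two points of $M'$ are at least $K$ steps apart in $M$, since otherwise each would have a smaller key than the other. Periodicity is clear. This proves (i).

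For (ii), add 1 to $C$ after each forward step on $M$, and subtract 1 after each backward step. Whatever the initial content of $C$, this divides $M$ into *blocks* along which $C$ runs from $0$ to $K-1$. Each block, and each of its pieces, is a block track of cost $w+O(\lambda)$. Since $tD\ge B$, the Long Key Lemma takes the head to the least key of the current block or $\ell$-piece at cost $w+O(t\gamma)$.

*Testing a candidate.* Let $y$ be the point with the least key in a block $R$, and let $b$ be the value of $C$ at $y$. The points outside $R$ within $K-1$ steps of $y$ are those of the next block with $C<b$ and those of the previous block with $C>b$.

For $0\le\ell<\kappa$, let $J_\ell(b)$ be the $\ell$-piece on which $C$ agrees with $b$ above bit $\ell$ and differs from it in bit $\ell$. Take this piece in the next block if bit $\ell$ of $b$ is 1, and in the previous block otherwise. These $\kappa$ pieces partition the points just described. Hence $y\in M'$ exactly when
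$$g_\ell=\min\{k(x):x\in J_\ell(b)\}-k(y)$$
is positive for every $\ell$.

To find $g_\ell\bmod p$, apply the Masking Lemma with $a=y$ and with $v$ the binary expansion of $b$, padded to $d$ bits. FETCH goes to the least key of $R$. The procedure SWEEP is as follows.

1. At $y$, start an odometer modulo $p$ and note bit $\ell$ of $b$.
2. Enter the neighboring block indicated by that bit, and go through its $\ell$-pieces in order.
3. In each piece $J$, go to the least key. Announce the function whose value is the odometer reading on the expansions of those $b'$ with $J_\ell(b')=J$, and is 0 on all other words.
4. After the last piece, walk back into $R$.

The current piece is identified by $C$, so SWEEP does not store its name. Only $J_\ell(b)$ contributes to the sum at $v$, and it contributes $g_\ell\bmod p$. The Measuring Lemma now gives the sign of $g_\ell$. We can therefore test whether $y\in M'$ at cost $w+O(t\gamma)$, ending at $y$.

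*Taking a step.* A point of $M'$ has the least key in its block, for every alignment of the blocks. To move from it in a given direction, enter the adjacent block, go to its least key, and test that point. Repeat until the test succeeds. By (i) this terminates, and it ends at the next point of $M'$ in that direction.

This procedure borrows every register except $C$. To $C$ it adds the signed number $m$ of steps of $M$ between the two points. We say that it *steers by* $C$. It can equally well steer by $C'$. While steering by one counter, it can also carry the other, changing it by a fixed multiple of each step on $M$.

*Restoring the counters.* The walker for $M'$ makes three trips.

| Trip | Steers by | Change in $C$ | Change in $C'$ |
|---|---|---|---|
| to the next point | $C$ | $m$ | $0$ |
| back | $C'$ | $-2m$ | $-m$ |
| to the next point again | $C$ | $m$ | $m$ |

Each trip works for all contents of the counters, and both columns sum to zero. So this walker borrows all registers. Q.E.D.

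### 4.6 Proof of Theorem 3

Let $x$ be the starting cell, and let $M_0=\mathbb Z$, whose walker is a single move. The machine proceeds in stages. At the start of stage $j$:

- the head is at $x$, and $x\in M_j$;
- $M_j$ is periodic, contains the cells with the least key, and has at most $N/K^j$ points per period;
- $M_j$ has a track of cost $O(\lambda+jt\gamma)$ on which all registers are free.

*Stage $j$.* For each $1\le m<K$ and each direction, compare $k(x)$ with the key $m$ steps away in $M_j$. Use the Measuring Lemma, counting the steps out and back on the stack. There are three cases.

*Case 1: some key is smaller than $k(x)$.* Answer no.

*Case 2: no key is smaller, and some key equals $k(x)$.* The comparisons have covered a full period of $M_j$, including a cell with the least key. Answer yes.

*Case 3: all the keys are larger.* Then $M_j$ has at least $K$ points per period. Let $M_{j+1}$ be the set given by the Thinning Lemma. It contains $x$. Go to stage $j+1$.

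Since $1\le N/K^j$ and $N\le2^B$, the machine answers at some stage $j\le B/\kappa$, with its head at $x$.

The step counters of a stage take $O(\kappa)$ bits and are discarded when the stage ends. So the stack uses $O(\kappa+(B/\kappa)t\gamma)$ bits. The registers use $O(t\kappa+D\lambda)$ bits. Our parameters satisfy
$$B/\kappa=O(B^{1/3}\lambda^{-1/3}),\qquad t=O(B^{1/6}\lambda^{1/3}),\qquad \gamma=O(B^{1/3}\lambda^{2/3}).$$
Each of $(B/\kappa)t\gamma$, $t\kappa$ and $D\lambda$ is therefore $O(B^{5/6}\lambda^{2/3})$. Q.E.D.

## 5. Connections with Other Models

Theorem 3 also applies to ordinary two-way automata with endmarkers.

**Corollary.** For every $n\ge4$ there is a two-way deterministic automaton with $2^{O((\log n)^{5/6}(\log\log n)^{2/3})}$ states that decides, on inputs of length at most $n$, whether a string of parentheses of one kind is balanced.

*Proof.* Let the input have length $m$, and let $h(i)$ be the excess of opening parentheses among its first $i$ letters. Simulate the circular tape
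$$(0,0),(1,0),\dots,(m,0),(m,1),\dots,(0,1),$$
giving $(i,e)$ the key $(2n+2)h(i)+2i+e$. The keys are distinct and of size $O(n^2)$, and their changes can be read from the input. The cell $(0,0)$ has the least key exactly when $h$ is never negative. The remaining condition, $h(m)=0$, is checked modulo each prime of $P$. Q.E.D.

We do not claim that the exponent $6/5$ in Theorem 2 is optimal. The true worst-case size of planar traps remains undetermined. In particular, we do not know whether every $s$-state automaton has a planar trap with $2^{(\log s)^{O(1)}}$ cells.
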